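# The Rank of the Proximal Mapping Determines the High-Accuracy Oracle Complexity of Regularized Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f+h$, where $f$ is an unknown convex loss that is $M$-Lipschitz in the Euclidean norm, and $h$ is a known closed convex regularizer whose domain has diameter at most $R$. Let $k$ be the largest rank of the Jacobian of the proximal mapping of $h$, among the points that this mapping moves by less than $M$. We give a deterministic method that reaches accuracy $\epsilon\le MR$ with $O((1+k)\ln(2MR/\epsilon))$ subgradient calls. We also prove that, as $\epsilon\to0$, every method needs $\Omega(k\ln(1/\epsilon))$ calls, even with randomization. Both constants are absolute. Thus, for every such regularizer, $k$ replaces the dimension in the classical bound $\Theta(d\ln(1/\epsilon))$. We further give a high probability bound for light-tailed stochastic subgradients. Our bounds count oracle calls, not arithmetic operations.

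## 1 Introduction

Many learning problems have the form
$$\min_{x}\ \phi(x):=f(x)+h(x).\tag{1}$$
The loss $f:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz in the Euclidean norm $\|\cdot\|$. An oracle returns its value and a subgradient. The regularizer $h$ is a known proper lsc convex function whose domain $\mathcal X$ has diameter at most $R$. We write $x^*$ for a minimizer.

Regularized dual averaging [2], and the optimal variant ORDA of Chen, Lin and Peña [1], handle $h$ through proximal steps, so that the output can inherit sparsity or low rank. This structure does not appear in their rates. For a nonsmooth loss with exact subgradients, they guarantee $O(M^2R^2/\epsilon^2)$ calls. The matching lower bound [3] takes $h$ to be the indicator of a ball, so it leaves open the complexity of (1) for a given regularizer.

We determine this complexity at high accuracy. Let $P(v)=\operatorname{prox}_h(v)=\arg\min_x\{h(x)+\frac12\|x-v\|^2\}$ and define
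$$\mathrm{df}(h,M):=\max\{\operatorname{rank}\nabla P(v):\ P\text{ is differentiable at }v,\ \|v-P(v)\|<M\}.\tag{2}$$
We call this number the *degrees of freedom* of $h$. For polyhedral $h$ the rank equals the trace of $\nabla P$, which is the quantity used under that name in statistics [9]. Our contributions are as follows.

1. A multi-stage regularized center-of-gravity method (RCG) solves (1) in $O((1+\mathrm{df}(h,M))\ln(2MR/\epsilon))$ calls for every $\epsilon\le MR$. It needs no smoothness, strong convexity, error bound or nondegeneracy (Theorem 1).
2. For each fixed $h$ and $M$, this is optimal up to an absolute constant as $\epsilon\to0$, also among randomized methods (Theorem 2 and Corollary 1).
3. For semialgebraic $h$, $\mathrm{df}(h,M)$ is the dimension of the set $S=\{x:\operatorname{dist}(0,\partial h(x))<M\}$. This makes it easy to compute (Corollary 2).
4. With light-tailed stochastic subgradients, the number of mini-batches obeys the same bound with $2M$ in place of $M$ (Theorem 3).

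The accuracy at which the lower bound takes effect depends on $h$ and $M$. We do not bound the work that RCG does between oracle calls.

No covering number of $S$ enters the upper bound. Nor does the bound follow merely from the solution lying in a low-dimensional set. On the simplex, the losses $f_i(x)=\max_{j\ne i}x_j$ have only $d$ possible minimizers. Yet an adversary can answer each query so as to exclude only one index, and a deterministic method then needs $d-1$ calls when $\epsilon<1/(2d)$. Our proof uses the fact that the structure is enforced by a convex penalty.

**Related work.** The bound $\Theta(d\ln(1/\epsilon))$ for convex bodies is classical [3], and [4] proves the lower bound for randomized methods. Recent work [5, 6, 7] exploits the shape of a constraint set and obtains, for example, $\tilde O(1/\epsilon)$ calls for Euclidean-Lipschitz losses on the $\ell_1$ ball. There $\mathrm{df}=d$, and the gain occurs at moderate accuracy. Sparsity of the minimizer also reduces the cost of submodular minimization [8].

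Several of our tools are borrowed. The stopping certificate is of the kind studied in [10]. Potentials that discard thin directions or smooth the localization set appear in contextual search [11, 12]. Recentering by automorphisms of a cone goes back to Karmarkar [13]; see also [14]. We use it here because the rank in (2) is preserved by Lorentz transformations. This is what allows the upper and lower bounds to involve the same $M$.

## 2 Preliminaries and the Algorithm

The letters $c,C$ denote positive absolute constants. In this section and in the proofs of Section 3, we divide $f,h,\epsilon$ by $M$ and assume $M=1$. The mapping $P$ in (2) then becomes $\operatorname{prox}_{\eta_0h}$, restricted to $U=\{v:\|v-P(v)\|<\eta_0\}$, where $\eta_0$ is the original value of $M$.

**The Lorentz cone.** Let $\mathcal L=\{(x,y)\in\mathbb R^d\times\mathbb R:y\ge\|x\|\}$ and $\mathbf e=(0,1)$. For $(x,y)\in\mathcal L$, put $|(x,y)|_{\mathcal L}=\sqrt{y^2-\|x\|^2}$. A *Lorentz map* is a linear bijection $A$ that preserves $\mathcal L$ and the form $y^2-\|x\|^2$. We use three standard facts.

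- Since $\mathcal L$ is self-dual, $A^{-\top}\mathcal L=\mathcal L$.
- Every $u\in\mathcal L$ with $|u|_{\mathcal L}=1$ is sent to $\mathbf e$ by some Lorentz map.
- A Lorentz map is a hyperbolic rotation composed with an orthogonal map of $x$. If $\langle A\mathbf e,\mathbf e\rangle=\cosh\alpha$, its extreme singular values are $e^{\pm\alpha}$. Hence
$$\|A\|=\|A^{-1}\|\le2\langle A\mathbf e,\mathbf e\rangle.\tag{3}$$

**Localization sets.** Let $H(x)=\min_{x'}\{h(x')+\|x-x'\|\}$, and let $\rho(x)$ be a minimizer. Then $h$ has a subgradient of norm at most 1 at $\rho(x)$. The set $\mathcal C=\operatorname{epi}H$ satisfies $\mathcal C+\mathcal L=\mathcal C$, and
$$(x,y)-\big(\rho(x),h(\rho(x))\big)\in\mathcal L\qquad\text{for all }(x,y)\in\mathcal C.\tag{4}$$

Let $x_1$ minimize $h$. After queries $x_1,\dots,x_t\in\mathcal X$ with answers $\|g_i\|\le1$, define
$$\mathcal D=\{(x,y):\ y\le h(x_1)+R,\ \ y+\langle g_i,x-x_i\rangle\le h(x_i)\ \text{ for }i\le t\},\qquad Z=\mathcal C\cap\mathcal D.$$
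Then $\mathcal D-\mathcal L=\mathcal D$. Since $H(x)\ge h(x_1)+\operatorname{dist}(x,\mathcal X)$, the closed convex set $Z$ satisfies
$$Z\subset\{(x,y):\ \|x-x_1\|\le2R,\ \ 0\le y-h(x_1)\le R\}.\tag{5}$$
We measure progress by
$$\tau(Z)=\max\{|q-p|_{\mathcal L}:\ p,q\in Z,\ q-p\in\mathcal L\},\qquad\tau(\emptyset)=0.$$

**Centers.** Let $\gamma_{p,s}=\mathcal N(p,s^2I)$. For a nonempty compact convex set $K\subset\mathbb R^{d+1}$, define
$$\Psi(K,s)=\inf_\pi\ \sup_{p\in K}\ \mathrm{KL}(\gamma_{p,s}\,\|\,\pi),$$
where $\pi$ ranges over log-concave probability densities. Choose $\pi$ within $1/100$ of the infimum and project its mean onto $K$. We call the result an *$s$-center* of $K$.

**Algorithm 1 (Multi-stage RCG).** Query $x_1\in\arg\min h$. For stages $j=1,2,\dots$:

1. Set $\tau_j=\tau(Z)$. If $\tau_j\le\epsilon$, go to the output step.
2. Take $p,q$ attaining $\tau_j$. Set $u_j=(q-p)/\tau_j$, and choose a Lorentz map $A_j$ with $A_ju_j=\mathbf e$.
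3. While $Z\cap(Z-\frac34\tau_ju_j)\ne\emptyset$:
   - set $K=Z\cap(Z-\frac12\tau_ju_j)$;
   - choose $z=(x,y)\in K$ such that $A_jz$ is a $(\tau_j/12)$-center of $A_jK$;
   - query $\rho(x)$ and update $Z$.

*Output.* After $N$ queries, choose a probability vector $w$ minimizing
$$\operatorname{gap}(w)=\sup_{x\in\mathcal X}\sum_{t=1}^Nw_t\big(\langle g_t,x_t-x\rangle+h(x_t)-h(x)\big),$$
and return $\hat x=\rho(\sum_tw_tx_t)$.

The algorithm uses neither the values of $f$ nor the number $\mathrm{df}(h,M)$.

## 3 Convergence Rate of Multi-stage RCG

**Theorem 1.** *Let $k=\mathrm{df}(h,M)$ and $0<\epsilon\le MR$. For arbitrary answers with $\|g_t\|\le M$, multi-stage RCG stops after*
$$N\le C(1+k)\ln\frac{2MR}{\epsilon}\tag{6}$$
*queries, with $\operatorname{gap}(w)\le\epsilon$. If $g_t\in\partial f(x_t)$ for all $t$, then $\phi(\hat x)-\phi(x^*)\le\epsilon$.*

The proof shows that, in the coordinates $A_j$, the set $Z$ is nearly $(2k+1)$-dimensional, and that $\Psi$ pays only for these dimensions. We begin by checking that a change of coordinates preserves the rank bound.

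**Proposition 1.** *For every Lorentz map $A$, the set $A\mathcal C$ is the epigraph of a convex 1-Lipschitz function $H_A$. For $\eta>0$, let $P_A=\operatorname{prox}_{\eta H_A}$. Then $\operatorname{rank}\nabla P_A\le k$ almost everywhere on $U_A=\{v:\|v-P_A(v)\|<\eta\}$.*

*Proof of Proposition 1.* The set $A\mathcal C$ is closed, convex, nonempty, different from $\mathbb R^{d+1}$, and stable under adding $\mathcal L$. This gives the first claim.

For a convex function $F$, let $\Gamma(F)=\{(x,\theta):\theta\in\partial F(x),\ \|\theta\|<1\}$. The conjugates $H^*$ and $h^*$ agree on the open unit ball, so $\Gamma(H)=\Gamma(h)$. The map $(x,\theta)\mapsto x+\eta_0\theta$ is a bi-Lipschitz bijection from $\Gamma(h)$ to $U$, with inverse $v\mapsto(P(v),(v-P(v))/\eta_0)$. In the same way, $\Gamma(H_A)$ is bi-Lipschitz equivalent to $U_A$.

A pair $(x,\theta)$ lies in $\Gamma(H)$ exactly when $(-\theta,1)\in\operatorname{int}\mathcal L$ is an inner normal of $\mathcal C$ at $(x,H(x))$. Therefore the relations
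$$(x',H_A(x'))=A(x,H(x)),\qquad(-\theta',1)\propto A^{-\top}(-\theta,1)$$
define a bijection from $\Gamma(H)$ to $\Gamma(H_A)$. Here $x'=\Lambda(x)$ is a Lipschitz function of $x$. Also $\theta'$ is Lipschitz in $\theta$, because the last coordinate of $A^{-\top}(-\theta,1)$ is positive on the closed unit ball. The inverse bijection has the same form, so it is Lipschitz too.

Composing these maps gives a bi-Lipschitz bijection $T:U_A\to U$ with $P_A=\Lambda\circ P\circ T$. Such maps preserve null sets. By Rademacher's theorem, for almost every $v\in U_A$ both $P_A$ and $T$ are differentiable at $v$, and $P$ is differentiable at $T(v)$. At such a point, $\nabla(P\circ T)(v)$ has rank at most $k$. Since $\Lambda$ is Lipschitz, its kernel is contained in the kernel of $\nabla P_A(v)$. ∎

Let $Z_j$ denote $Z$ at the start of stage $j$. The next lemma explains the choice of $A_j$.

**Lemma 1.** *If $\tau_j>\epsilon$, then*
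$$A_jZ_j\subset\{(x,y):\ H_{A_j}(x)\le y\le\min H_{A_j}+\tau_j\}.\tag{7}$$
*When stage $j$ ends, $\tau_{j+1}\le\frac{\sqrt{15}}4\tau_j$.*

*Proof of Lemma 1.* Drop the index $j$. If $p\in\mathcal C$, $q\in\mathcal D$ and $q-p\in\mathcal L$, then both points lie in $Z$. So the convex set $A(\mathcal D-\mathcal C)$ misses the open convex set $\{(x,y):y>\sqrt{\tau^2+\|x\|^2}\}$. It contains the boundary point $\tau\mathbf e$ of that set, where the only supporting hyperplane is $y=\tau$. Separation gives
$$\langle A(q-p),\mathbf e\rangle\le\tau\qquad\text{for all }p\in\mathcal C,\ q\in\mathcal D.$$
Equality holds for the pair chosen in step 2. This proves that $\min H_A$ is attained and that (7) holds.

Now let $p,q\in Z_{j+1}$ with $A(q-p)=(x,y)\in\mathcal L$. By (7), $y\le\tau$. Put $b=y-\|x\|$. The point $p+bu$ belongs to both $p+\mathcal L$ and $q-\mathcal L$, hence to $Z_{j+1}$. The loop has ended, so $b<3\tau/4$. Thus
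$$y^2-\|x\|^2=b(2y-b)\le b(2\tau-b)\le\tfrac{15}{16}\tau^2.\qquad∎$$

We now pass from the infinitesimal rank condition to the global shape of $Z_j$. The argument combines a maximum-volume basis with the integration by parts behind the van Trees inequality [15].

**Proposition 2.** *Let $n=2k+1$. If $\tau_j>\epsilon$, then $A_jZ_j$ lies within distance $38\sqrt n\,\tau_j$ of an affine subspace of dimension at most $n$.*

*Proof of Proposition 2.* Write $A=A_j$ and $\tau=\tau_j$, and let $Q$ be the projection of $AZ_j$ onto the $x$ coordinates. It suffices to approximate $Q$ by an affine subspace of dimension at most $n-1$. We may assume $\dim Q\ge n$.

Take $\eta=4\tau$ in Proposition 1 and put $F=I-P_A$. For $x\in Q$, the inclusion $F(x)/\eta\in\partial H_A(P_A(x))$ and (7) give
$$\|F(x)\|^2\le\eta\big(H_A(x)-H_A(P_A(x))\big)\le4\tau^2.$$
Since $F$ is nonexpansive, $\|F\|\le3\tau<\eta$ within distance $\tau$ of $Q$. Hence $\nabla P_A$ has rank at most $k$ and norm at most 1 almost everywhere in this neighborhood.

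Choose $v_1,\dots,v_n\in\frac12(Q-Q)$ spanning a parallelepiped of maximal volume, and write $v_i=(b_i-a_i)/2$ with $a_i,b_i\in Q$. Let $E_i$ be the span of the vectors other than $v_i$, and let $\omega=\min_i\operatorname{dist}(v_i,E_i)$. By maximality, no point of $\frac12(Q-Q)$ is farther from $E_i$ than $v_i$ is. So $Q$ lies within distance $2\omega$ of a translate of some $E_i$.

It remains to bound $\omega$. Let $v_i^*$ be the dual basis in $\operatorname{span}\{v_i\}$. Then $\|v_i^*\|=1/\operatorname{dist}(v_i,E_i)\le1/\omega$, and $\Pi=\sum_iv_iv_i^{*\top}$ is the orthogonal projection onto this span.

Let $T_1,\dots,T_n$ be independent with density $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The scores $\zeta_i=-\psi'(T_i)/\psi(T_i)$ have mean 0 and variance $\pi^2$. Let $W$ be independent of the $T_i$ and uniform on the ball of radius $\tau$ in $\mathbb R^d$. Define
$$Y=\frac1n\sum_{i=1}^n\Big(\frac{a_i+b_i}2+T_iv_i\Big)+W.$$
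This vector has a density and lies within distance $\tau$ of $Q$. Since $\psi(\pm1)=0$, integrating by parts in each $T_i$ gives
$$\mathbb E\Big\langle\sum_i\zeta_iv_i^*,F(Y)\Big\rangle=\frac1n\sum_i\mathbb E\langle v_i^*,\nabla F(Y)v_i\rangle=1-\frac{\mathbb E\operatorname{tr}(\nabla P_A(Y)\Pi)}n\ge1-\frac kn\ge\frac12.$$
By Cauchy–Schwarz and independence, the left side is at most $3\tau\pi\sqrt n/\omega$. Therefore $2\omega\le12\pi\sqrt n\,\tau\le38\sqrt n\,\tau$. ∎

The last ingredient concerns $\Psi$. We use two classical facts (see [16]). Marginals and convolutions preserve log-concavity. A log-concave distribution gives mass at least $1/e$ to every closed halfspace containing its mean (Grünbaum's inequality).

**Proposition 3.** *Let $K$ be nonempty, compact and convex.*

*(a) $\Psi$ is nonnegative, translation invariant and monotone in $K$. If $K$ lies in a ball of radius $r$, then $\Psi(K,s)\le r^2/(2s^2)$.*

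*(b) If $B$ is an invertible linear map and $s'\ge\|B\|s$, then $\Psi(BK,s')\le\Psi(K,s)$.*

*(c) If $K$ lies within distance $r$ of an affine subspace of dimension at most $n$, and $s'\le s$, then*
$$\Psi(K,s')\le\Psi(K,s)+n\ln\frac s{s'}+\frac{r^2}{2s'^2}.$$

*(d) Let $z$ be an $s$-center of $K$. If $K'\subset K$ is nonempty, compact and convex, and $\operatorname{dist}(z,K')\ge4s$, then $\Psi(K',s)\le\Psi(K,s)-\frac14$.*

*Proof of Proposition 3.* For the bound in (a), take $\pi=\gamma_{p,s}$ with $p$ the center of the ball. The rest of (a) is immediate.

For (b), apply $B$ and add independent Gaussian noise of covariance $s'^2I-s^2BB^\top$. This sends $\gamma_{p,s}$ to $\gamma_{Bp,s'}$, preserves log-concavity, and does not increase relative entropy.

For (c), translate so that the subspace $E$ is linear. Take any $\pi$ for which the supremum is finite, and write its marginal on $E$ as $\pi_E=e^{-V}$ with $V$ convex. Let $p_E$ be the projection of $p\in K$ onto $E$, and let $\xi$ be standard Gaussian on $E$. Then
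$$\mathrm{KL}\big(\mathcal N(p_E,s^2I_E)\,\|\,\pi_E\big)=\mathbb EV(p_E+s\xi)-(\dim E)\ln\big(s\sqrt{2\pi e}\big).$$
The left side is at most $\mathrm{KL}(\gamma_{p,s}\|\pi)$. The expectation is even and convex in $s$, so it does not increase when $s$ is replaced by $s'$. Now use the density $\pi_E\otimes\mathcal N(0,s'^2I_{E^\perp})$. Its second factor contributes at most $r^2/(2s'^2)$.

For (d), let $\pi$ be the density defining $z$, and let $z_0$ be its mean. Projection onto $K$ does not increase distances to points of $K$, so $\operatorname{dist}(z_0,K')\ge4s$. Choose a unit vector $a$ with $\langle a,p-z_0\rangle\le-4s$ on $K'$, and set
$$\ell(p)=\big(\langle a,p-z_0\rangle/s+2\big)_+,\qquad m=\int e^{-\ell}\,d\pi,\qquad\pi'=e^{-\ell}\pi/m.$$
The density $\pi'$ is log-concave. Grünbaum's inequality gives $m\le1-(1-e^{-2})/e$, so $\ln m\le-0.3$. For $p\in K'$ and a standard normal variable $\xi$,
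$$\mathrm{KL}(\gamma_{p,s}\|\pi')-\mathrm{KL}(\gamma_{p,s}\|\pi)=\int\ell\,d\gamma_{p,s}+\ln m\le\mathbb E(\xi-2)_+-0.3\le-0.29.$$
Since $\pi$ was within $0.01$ of the infimum, (d) follows. ∎

*Proof of Theorem 1.* We first count the queries in one stage. Put $s_j=\tau_j/12$. Suppose that the point $z\in K$ produces the query $x_t$ and the answer $g_t$. Let $p_t=(x_t,h(x_t))$ and $\nu=(g_t,1)\in\mathcal L$, and let $K'$ be the updated set $K$.

For $p\in K'$, the new cut gives $\langle\nu,p+\frac12\tau_ju_j-p_t\rangle\le0$. By (4), $\langle\nu,z-p_t\rangle\ge0$. With $\nu'=A_j^{-\top}\nu\in\mathcal L\setminus\{0\}$, these inequalities imply
$$\langle\nu',A_jz-A_jp\rangle\ge\frac{\tau_j}2\langle\nu',\mathbf e\rangle\ge\frac{\tau_j}{2\sqrt2}\|\nu'\|\ge4s_j\|\nu'\|.$$
By Proposition 3(d), every query after which the loop continues lowers $\Psi(A_jK,s_j)$ by at least $1/4$. So the stage ends. Let $K_j$ be the set used for its last query, and put $\beta_j=\Psi(A_jK_j,s_j)$. The number of queries in the stage satisfies
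$$N_j\le1+4\big(\Psi(A_jZ_j,s_j)-\beta_j\big).\tag{8}$$

Next we carry the potential from one stage to the next. Just before the last query of stage $j$, the set $Z$ contains a segment $[p_0,p_0+\frac34\tau_ju_j]$. Convexity gives $\frac23p_0+\frac13Z\subset K_j$. Thus $Z_{j+1}$ lies in a translate of $3K_j$. Since $\tau_j\ge3s_j$, Proposition 3(a,b) yields
$$\Psi(A_jZ_{j+1},\tau_j)\le\beta_j.\tag{9}$$
Set $A_0=I$, $\tau_0=R$ and $\beta_0=5/2$. By (5), inequality (9) also holds for $j=0$, and $\tau_1\le\tau_0$.

Let $j\ge1$ with $\tau_j>\epsilon$. The vector $\tau_ju_j$ is a difference of two points of $Z_j$. By (7) for stage $j-1$, or by (5) if $j=1$, we have $\langle A_{j-1}u_j,\mathbf e\rangle\le\tau_{j-1}/\tau_j$. Applying (3) to $A_{j-1}A_j^{-1}$ gives
$$\|A_jA_{j-1}^{-1}\|\le2\tau_{j-1}/\tau_j.$$
By (9) and Proposition 3(b), it follows that $\Psi(A_jZ_j,\,2\tau_{j-1}^2/\tau_j)\le\beta_{j-1}$. We reduce the scale to $s_j$ using Propositions 2 and 3(c):
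$$\Psi(A_jZ_j,s_j)\le\beta_{j-1}+2n\ln\frac{\tau_{j-1}}{\tau_j}+Cn.\tag{10}$$

Let $J$ be the number of stages with $\tau_j>\epsilon$. Lemma 1 gives $J\le C\ln(2R/\epsilon)$. When we substitute (10) into (8) and sum, both the $\beta_j$ and the logarithms telescope:
$$N=1+\sum_{j=1}^JN_j\le1+J+4\beta_0+8n\ln\frac R\epsilon+CnJ.$$
This proves (6).

Finally, we bound the error. For $x\in\mathcal X$, put $\Delta(x)=\min_t\{\langle g_t,x_t-x\rangle+h(x_t)-h(x)\}$. If $\Delta(x)>0$, then both $(x,h(x))$ and $(x,h(x)+\Delta(x))$ lie in the final set $Z$. Here the constraint $y\le h(x_1)+R$ follows from the term $t=1$. Hence $\Delta(x)\le\tau(Z)\le\epsilon$. The minimax theorem now gives $\operatorname{gap}(w)\le\epsilon$.

If the $g_t$ are subgradients, then $\bar x=\sum_tw_tx_t$ satisfies $\phi(\bar x)-\phi(x^*)\le\operatorname{gap}(w)$ by convexity. Moreover, $\phi(\hat x)\le f(\bar x)+H(\bar x)\le\phi(\bar x)$. ∎

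At the output and at every query point, $h$ has a subgradient of norm at most $M$. For the penalty $\lambda\|x\|_1$ on a ball centered at the origin, all these points therefore have at most $M^2/\lambda^2$ nonzero entries.

## 4 Lower Bound for Every Regularizer

Let $N_{\rm det}(\epsilon)$ be the least number of calls with which a deterministic method solves (1) to accuracy $\epsilon$, for every convex $M$-Lipschitz $f$ and every choice of subgradients. Define $N_{\rm ran}(\epsilon)\le N_{\rm det}(\epsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$. Queries may lie anywhere in $\mathbb R^d$.

**Theorem 2.** *For every proper lsc convex $h$ with bounded domain and every $M>0$,*
$$\liminf_{\epsilon\to0}\frac{N_{\rm ran}(\epsilon)}{\ln(1/\epsilon)}\ge c\cdot\mathrm{df}(h,M).$$

The proof is a reduction from the following known bound.

**Lemma 2** (Theorem IV.2 in [4]). *Consider convex functions on $[-1,1]^k$ that are 1-Lipschitz in $\|\cdot\|_\infty$, with an oracle returning values and subgradients of $\ell_1$ norm at most 1. For all sufficiently small $\epsilon'$, a randomized method that minimizes every such function to accuracy $\epsilon'$ with probability at least $2/3$ needs at least $ck\ln(1/\epsilon')$ calls in the worst case.*

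*Proof of Theorem 2.* Assume $k=\mathrm{df}(h,M)\ge1$, and let $v_0$ attain the maximum in (2). Put $x_0=P(v_0)$, $\theta=v_0-x_0$ and $\kappa=M-\|\theta\|>0$. The function
$$h_\theta(x)=h(x)-h(x_0)-\langle\theta,x-x_0\rangle$$
is nonnegative. For $x=P(v)$ we have $v-x\in\partial h(x)$, and so
$$h_\theta(x)\le\langle(v-v_0)-(x-x_0),\,x-x_0\rangle\le\tfrac14\|v-v_0\|^2.\tag{11}$$

Let $V$ be a $k\times d$ matrix whose orthonormal rows span the range of $\nabla P(v_0)$. For each $s\in\{\pm1\}^k$, choose $z_s$ with $V\nabla P(v_0)z_s=2s$. Set $B=\frac14\max_s\|z_s\|^2$ and $a=\sqrt{\epsilon/B}$. As $\epsilon\to0$,
$$V\big(P(v_0+az_s)-x_0\big)/a\to2s.$$
For small $\epsilon$, the convex hull of these $2^k$ vectors contains $[-1,1]^k$. By (11) and convexity,
$$\text{every }y\in[-1,1]^k\text{ equals }V(x-x_0)/a\text{ for some }x\text{ with }h_\theta(x)\le\epsilon.\tag{12}$$

Take a function $F$ as in Lemma 2. At the cost of one call, we may assume $F(0)=0$. Extend it to $\mathbb R^k$ by
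$$\tilde F(y)=t(y)F\big(y/t(y)\big)+2\big(t(y)-1\big),\qquad t(y)=\max\{1,\|y\|_\infty\}.$$
Since $F\ge-1$, we have $\tilde F(y)\ge F(y/t(y))$.

Let $g$ be the subgradient returned at $u=y/t(y)$, and put $b=F(u)-\langle g,u\rangle+2\in[0,2]$. For every $y'$,
$$\tilde F(y')\ge\langle g,y'\rangle+b\,t(y')-2,$$
with equality at $y'=y$. Hence $g+bg'$ is a subgradient of $\tilde F$ at $y$ for any $g'\in\partial t(y)$, and it has norm at most 3. So $\tilde F$ is convex and 3-Lipschitz, and one call to $F$ simulates one call to $\tilde F$.

Now consider the loss
$$f(x)=-\langle\theta,x\rangle+\frac{\kappa a}3\,\tilde F\big(V(x-x_0)/a\big),$$
which is convex and $M$-Lipschitz. Let $\hat x$ be an $\epsilon$-solution of (1), and put $\hat y=V(\hat x-x_0)/a$. From $h_\theta\ge0$ and (12),
$$F\big(\hat y/t(\hat y)\big)-\min F\le\frac{6\epsilon}{\kappa a}=\frac{6\sqrt{B\epsilon}}\kappa.$$
Lemma 2 gives $N_{\rm ran}(\epsilon)+2\ge ck\ln\big(\kappa/(6\sqrt{B\epsilon})\big)$, where we allow one further call at the final point. Letting $\epsilon\to0$ completes the proof. ∎

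**Corollary 1.** *Under the assumptions of Theorem 2, with $k=\mathrm{df}(h,M)$,*
$$ck\le\liminf_{\epsilon\to0}\frac{N_{\rm ran}(\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{N_{\rm det}(\epsilon)}{\ln(1/\epsilon)}\le Ck.$$

*Proof.* For $k\ge1$, combine Theorems 1 and 2.

If $k=0$, then $P$ is locally constant on $U=\{v:\|v-P(v)\|<M\}$, so $S=P(U)$ is countable. For $\|\theta\|<M$, the nonempty convex set $\partial h^*(\theta)\subset S$ is then a single point. Thus $\nabla h^*$ is continuous on the open ball and has countable range, so it equals a constant $x_0$. It follows that $\partial h(x_0)$ contains the closed ball of radius $M$. The point $x_0$ solves (1) for every $f$, and no call is needed. ∎

**Corollary 2.** *The number $\mathrm{df}(h,M)$ is at most the Hausdorff dimension of $S=\{x:\operatorname{dist}(0,\partial h(x))<M\}$. Equality holds if $h$ is semialgebraic.*

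*Proof.* Assume $k\ge1$ for the inequality. With $v_0,x_0,V$ as in the proof of Theorem 2, choose a $d\times k$ matrix $W$ with $V\nabla P(v_0)W=I$. The continuous map $y\mapsto V(P(v_0+Wy)-x_0)$ equals $y+o(\|y\|)$. By Brouwer's theorem, the image of any small ball around 0 contains a neighborhood of 0. So the projection $VS$ has interior in $\mathbb R^k$, and $\dim S\ge k$.

If $h$ is semialgebraic, so are $P$ and $U$. A dense open subset of $U$ is then a finite union of open semialgebraic sets on which $P$ is $C^1$ with constant rank at most $k$. Its image has dimension at most $k$, and so does the closure of that image [17]. This closure contains $S$. ∎

For examples, let $h$ be $\lambda\Omega$ plus the indicator of a Euclidean ball centered at the origin, where $\Omega$ is a seminorm. Normal vectors of the ball have nonnegative inner product with subgradients of $\Omega$. So $S$ consists of the points of the ball at which $\lambda\operatorname{dist}(0,\partial\Omega(x))<M$. Put $s=\lceil M^2/\lambda^2\rceil-1$. Corollary 2 gives:

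| $\Omega$ | $\operatorname{dist}(0,\partial\Omega(x))^2$ | $\mathrm{df}(h,M)$ |
|---|---|---|
| $\ell_1$ norm | number of nonzero entries | $\min\{s,d\}$ |
| group norm, $m$ disjoint groups of size $p$ | number of nonzero groups | $p\min\{s,m\}$ |
| nuclear norm on $\mathbb R^{m\times p}$ | rank | $r(m+p-r)$, with $r=\min\{s,m,p\}$ |
| total variation on a path | 2 at strictly increasing $x$ | $d$, if $M>\sqrt2\lambda$ |

So the first three penalties can reduce the high-accuracy complexity greatly. Total variation does not reduce its order once $M>\sqrt2\lambda$.

## 5 High Probability Bounds for Multi-stage RCG

Suppose now that the oracle returns $G(x,\xi)$, for independent samples $\xi$, with $\mathbb EG(x,\xi)=f'(x)\in\partial f(x)$.

**Theorem 3.** *Assume that, for all $x\in\mathcal X$ and all unit vectors $a$, the noise $\Delta=G(x,\xi)-f'(x)$ satisfies*
$$\mathbb E\exp\{\|\Delta\|^2/\sigma^2\}\le e,\qquad\mathbb E\exp\{\langle\Delta,a\rangle^2/\varsigma^2\}\le e.$$
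*Let $0<\epsilon\le MR$ and $\delta\in(0,1)$. Then a mini-batch version of RCG returns $\hat x$ with $\phi(\hat x)-\phi(x^*)\le\epsilon$ with probability at least $1-\delta$, using at most $N$ batches of size $b$, where*
$$N=\Big\lceil C\big(1+\mathrm{df}(h,2M)\big)\ln\frac{12MR}\epsilon\Big\rceil,\qquad b=\Big\lceil C\Big(\frac{\sigma^2}{M^2}+\frac{\varsigma^2R^2}{\epsilon^2}\Big)\ln\frac{2N}\delta\Big\rceil.$$

We need one concentration inequality.

**Lemma 3** (Euclidean case of Theorem 2.1 in [18]). *Let $\Delta_1,\dots,\Delta_b$ be independent centered vectors in a Euclidean space with $\mathbb E\exp\{\|\Delta_i\|^2/\sigma^2\}\le e$. For $\beta\in(0,1/2]$, their mean has norm at most $C\sigma\sqrt{\ln(1/\beta)/b}$ with probability at least $1-\beta$.*

*Proof of Theorem 3.* Run RCG with bound $2M$ and accuracy $\epsilon/3$. At $x_t$, form the batch mean $f'(x_t)+\bar\Delta_t$. Let $g_t$ be the nearest point to it in a fixed finite $\epsilon/(3R)$-net of the ball of radius $2M$. By Theorem 1, the run always stops within $N$ batches with $\operatorname{gap}(w)\le\epsilon/3$. There are finitely many possible histories, so all choices are measurable.

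Condition on the past, and apply Lemma 3 to $\bar\Delta_t$ and to its component along $x^*-x_t$, each with $\beta=\delta/(2N)$. By a union bound, with probability at least $1-\delta$,
$$\|\bar\Delta_t\|\le M\quad\text{and}\quad\langle\bar\Delta_t,x^*-x_t\rangle\le\epsilon/3\qquad\text{for all }t.$$
On this event, every batch mean lies in the ball of radius $2M$ and is within $\epsilon/(3R)$ of $g_t$. Therefore
$$\phi(\hat x)-\phi(x^*)\le\operatorname{gap}(w)+\max_t\langle g_t-f'(x_t),x^*-x_t\rangle\le\epsilon.\qquad∎$$

For a nonsmooth convex loss, the sample bound of ORDA is of order $(\sigma^2+M^2)R^2/\epsilon^2$. Up to logarithms, Theorem 3 replaces the coefficient $\sigma^2+M^2$ of $R^2/\epsilon^2$ by $(1+\mathrm{df}(h,2M))\varsigma^2$. This is an improvement when the noise is small or spread over many directions, but not in general. For unregularized problems, directional noise bounds were combined with cutting planes in [19].
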